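# A Short Proof of a Corrected Convergence Theorem for Time Series Generative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main theorem of Li, Wu and Feng (2024), which bounds the $L_1$ error of a sequence generated iteratively by an $f$-GAN trained on one Markov trajectory. We show that the theorem is false as stated, for two independent reasons: convergence of the marginals does not imply mixing, and the pseudo dimensions of two function classes do not control their composition. Assuming in addition summable $\beta$-mixing coefficients and discriminators with polynomially bounded Lipschitz constants, we prove both of its conclusions with all four error terms unchanged. Stationarity is not required. The proof treats bias and dependence in a single estimate, and it quotes only Berbee's coupling and Sauer's lemma. For ReLU networks, the Lipschitz condition can be omitted.

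## 1 Introduction

A generative model for a time series should reproduce the joint law of future observations. Motivated by longitudinal brain imaging, Li, Wu and Feng (2024), henceforth LWF, learn a one-step generator $\hat g$ from a Markov trajectory $X_0,\dots,X_T$ and iterate it:
$$\hat X_T=X_T,\qquad \hat X_{T+s}=\hat g(\eta_{T+s-1},\hat X_{T+s-1}),\quad 1\le s\le S. \tag{1}$$
Their main result, Theorem 3, bounds the squared $L_1$ distance between the generated and true joint laws by two statistical errors and two approximation errors.

Adversarial estimators have been analyzed in several settings. The $f$-GAN is due to Nowozin et al. (2016). For independent data, Zhou et al. (2023) studied conditional generators with the type of error decomposition used by LWF and here. Huang et al. (2022) worked with the pseudo dimension of the composed discriminator and generator. For dependent data, the closest work we know is Haas and Richter (2020). They treat Wasserstein GANs for stationary $\beta$-mixing series by invoking existing empirical process theory, and they note that summable coefficients suffice.

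Uniform laws under $\beta$-mixing are usually obtained from independent blocks (Berbee, 1979; Yu, 1994) and a bound on the block variances (Doukhan et al., 1995). Deb and Mukherjee (2024) give a recent treatment. We follow this scheme, but handle the independent blocks by a one-step version of the offset symmetrization of Liang et al. (2015). None of these techniques is new. Our contributions are the counterexamples and the short derivation.

We do not prove Theorem 3 of LWF under its literal hypotheses, because it is false under them. We prove its full conclusion under two further conditions, and show that neither can be dropped. The argument in LWF passes through a second estimator (the $s$-step generator), a separate bias estimate, a general Pinsker-type inequality and an imported Rademacher inequality for dependent data. Our argument needs none of these. It uses one two-valued discriminator, one blocking estimate and one counting argument, with no chaining, contraction principle or Bernstein-type inequality.

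Section 2 describes the estimator. Section 3 states the corrected theorem and applies it to neural networks. Section 4 gives the counterexamples. The proofs for Section 3 are in the appendix.

## 2 Setting and estimation

Let $\{X_t\in\mathbb R^p\}_{t\ge0}$ be a Markov chain with a time-invariant kernel $P$, and let $p_t$ be the law of $X_t$. Let $\eta_t$ be i.i.d. $N(0,I_m)$ and independent of the chain. We write $\|\cdot\|_{L_1}$ for the total variation norm, which is the $L_1$ distance between densities when they exist.

As in LWF, $f$ is convex, $f(1)=0$, and for some $a>0$ and $0<b<1$,
$$f''(1+x)\ge a(1+bx)^{-3},\qquad x>-1. \tag{2}$$
We use only the consequence that $f''\ge a$ on $[1/2,1]$.

Let $f^*$ be the convex conjugate of $f$. Put $Z_t=(X_t,X_{t+1},\eta_t)$ and
$$\varphi_{g,h}(x,y,\eta)=h(x,g(\eta,x))-f^*(h(x,y)),$$
$$\hat{\mathcal L}(g,h)=\frac1T\sum_{t=0}^{T-1}\varphi_{g,h}(Z_t),\qquad \mathcal L_T(g,h)=\mathbb E\,\varphi_{g,h}(Z_T).$$
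Let $\mathcal G$ and $\mathcal H$ be classes of bounded continuous functions, which may depend on $T$. The estimator is any
$$\hat g\in\arg\min_{g\in\mathcal G}\ \sup_{h\in\mathcal H}\hat{\mathcal L}(g,h). \tag{3}$$
As usual, $\hat g$ and all suprema are assumed measurable.

The approximation errors involve
$$\mathbb L_T(g)=D_f\big(p_{X_T,g(\eta_T,X_T)}\,\|\,p_{X_T,X_{T+1}}\big),\qquad \Gamma(g)=\sup_h\mathcal L_T(g,h)-\sup_{h\in\mathcal H}\mathcal L_T(g,h),$$
where $\sup_h$ runs over all bounded measurable $h$. The inequality $xy-f^*(x)\le f(y)$ gives $\mathcal L_T(g,h)\le\mathbb L_T(g)$.

For a fixed $g$, let $\mathrm{Err}(g)$ be the $L_1$ distance between the law of $(X_T,\dots,X_{T+S})$ and the law of the sequence (1) run with $g$ from the initial law $p_T$. Thus
$$\mathrm{Err}(\hat g)=\|p_{\hat X_T,\dots,\hat X_{T+S}}-p_{X_T,\dots,X_{T+S}}\|_{L_1},$$
with the densities understood as in the proof of Proposition 2 of LWF.

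We write $\mathrm{Pdim}_{\mathcal F}$ for the pseudo dimension of a class $\mathcal F$ and $B_{\mathcal F}$ for its uniform bound. For vector-valued functions, the coordinate index is treated as an extra argument. Both quantities are taken to be at least $1$, and $T\ge2$. The proofs in LWF treat the loss as bounded by a constant, and so do we: for some $M\ge1$,
$$|h|\le M/2,\qquad |f^*\circ h|\le M/2\qquad\text{for all }h\in\mathcal H. \tag{4}$$
In particular, $|\varphi_{g,h}|\le M$.

## 3 Convergence analysis for lag-1 time series

### 3.1 General bounds for iterative generation

The first assumption below is that of LWF. The other two are the added conditions.

**Assumption 1.** There are a law $p_\infty$ and constants $A,\alpha>0$ such that $\|p_t-p_\infty\|_{L_1}\le At^{-\alpha}$ for $t\ge1$.

Define the mixing coefficients and their partial sums by
$$\beta(k)=\sup_{t\ge0}\tfrac12\,\mathbb E\|P^k(X_t,\cdot)-p_{t+k}\|_{L_1},\qquad \Lambda_\ell=1+\sum_{k=1}^{\ell}\beta(k).$$
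Since $P$ contracts the $L_1$ distance, $\beta$ is nonincreasing. Hence $\beta(\ell)\le\Lambda_\ell/\ell$.

**Assumption 2.** $\Lambda_\infty<\infty$.

**Assumption 3.** For some constant $\kappa\ge0$, every $h\in\mathcal H$ satisfies $|h(x,y)-h(x,y')|\le T^\kappa|y-y'|_\infty$.

The Gaussian autoregression considered by LWF satisfies the mixing condition.

**Example 1.** Let $X_0$ be Gaussian and $X_{t+1}=\phi_2X_t+\phi_1\xi_t$, with independent standard Gaussian $\xi_t$, invertible $\phi_1$ and $\|\phi_2\|<1$. Then $P^k(x,\cdot)$ is Gaussian with mean $\phi_2^kx$. Its covariance does not depend on $x$ and dominates $\phi_1\phi_1^\top$. Therefore
$$\|P^k(x,\cdot)-P^k(x',\cdot)\|_{L_1}\le C\|\phi_2\|^k|x-x'|.$$
Integrating $x$ and $x'$ against $p_t$, and using $\sup_t\mathbb E|X_t|<\infty$, shows that $\beta(k)$ decays geometrically.

**Theorem 1 (iterative generation).** *Suppose that (2), (4) and Assumptions 1–3 hold, and let $\hat g$ solve (3). Then*
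$$\mathbb E\|p_{\hat X_T,\dots,\hat X_{T+S}}-p_{X_T,\dots,X_{T+S}}\|_{L_1}^2\le\underbrace{\Delta_1+\Delta_2}_{\text{statistical error}}+\underbrace{\Delta_3+\Delta_4}_{\text{approximation error}}, \tag{5}$$
*where*
$$\begin{aligned}
\Delta_1&=O\big(T^{-\frac{\alpha}{\alpha+1}}+T^{-2\alpha}\big),\\
\Delta_2&=O\left(\sqrt{\frac{\mathrm{Pdim}_{\mathcal G}\log(TB_{\mathcal G})}{T}}+\sqrt{\frac{\mathrm{Pdim}_{\mathcal H}\log(TB_{\mathcal H})}{T}}\right),\\
\Delta_3&=O(1)\cdot\mathbb E\,\Gamma(\hat g),\\
\Delta_4&=O(1)\cdot\inf_{g\in\mathcal G}\mathbb L_T(g).
\end{aligned}$$
*The same bound holds for the pairwise error*
$$\mathbb E\,\frac1S\sum_{s=1}^S\|p_{\hat X_T,\hat X_{T+s}}-p_{X_T,X_{T+s}}\|_{L_1}^2.$$
*The implied constants depend only on $S,a,A,\alpha,\Lambda_\infty,M,\kappa$ and $p$.*

Theorem 3 of LWF is this statement without Assumptions 2 and 3. We derive Theorem 1 from three propositions. The first passes directly from the joint law to the adversarial objective.

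**Proposition 1.** *Under (2) and Assumption 1, every measurable $g$ satisfies*
$$\mathrm{Err}(g)^2\le\frac{32S^2}{a}\sup_h\mathcal L_T(g,h)+8S^2A^2T^{-2\alpha}.$$

The second is the statistical estimate. Let $N_T$ be the least integer such that, on any $2T$ points, the value vectors of $\{\varphi_{g,h}:g\in\mathcal G,h\in\mathcal H\}$ have a sup-norm $(M/T)$-net of size at most $N_T$. Put
$$d_T=\log(2TN_T),\qquad \delta_T=\frac1T\sum_{t=0}^{T-1}\|p_t-p_T\|_{L_1},\qquad R_T=\sup_{\mathcal G\times\mathcal H}|\hat{\mathcal L}-\mathcal L_T|.$$

**Proposition 2.** *Under (4), for every integer $\ell\ge1$,*
$$\mathbb ER_T\le M\left(3\delta_T+\frac{8\Lambda_\ell}{\ell}+\frac{40\,\ell\,d_T}{T}\right).$$

The third bounds $d_T$. Let $\mathcal C=\{(x,\eta)\mapsto h(x,g(\eta,x)):g\in\mathcal G,h\in\mathcal H\}$ be the composed class.

**Proposition 3.** *Suppose that (4) holds.*

*(a) Under Assumption 3, $d_T=O\big(\mathrm{Pdim}_{\mathcal G}\log(TB_{\mathcal G})+\mathrm{Pdim}_{\mathcal H}\log T\big)$.*

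*(b) With or without Assumption 3, $d_T=O\big((\mathrm{Pdim}_{\mathcal C}+\mathrm{Pdim}_{\mathcal H})\log T\big)$.*

**Remark 1.** Assumption 2 enters only through the choice of $\ell$, so the same proof covers slower mixing. If $\beta(k)=O(k^{-\rho})$ with $0<\rho<1$, take $\ell=\lceil(T/d_T)^{1/(1+\rho)}\rceil$. Then (5) holds with $\Delta_2=O\big((d_T/T)^{\rho/(1+\rho)}\big)$. If only $\beta(k)\to0$ and $d_T/T\to0$, the statistical error still tends to zero. We do not claim that Assumptions 2 and 3 are the weakest sufficient conditions.

### 3.2 Analysis of deep neural network spaces

Let $\mathcal G$ and $\mathcal H$ consist of ReLU networks of given architectures, with depths $\mathcal D,\tilde{\mathcal D}$ and sizes $\mathcal K,\tilde{\mathcal K}$. We assume (4) but place no bound on the weights.

Write each output of $g$ as $y=y^+-(-y)^+$. This represents $\mathcal C$ by a ReLU architecture with skip connections, depth $O(\mathcal D+\tilde{\mathcal D})$ and size $O(\mathcal K+\tilde{\mathcal K})$. Bartlett et al. (2019) show that such an architecture with $L$ layers and $W$ parameters has pseudo dimension $O(LW\log W)$.

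Using part (b) of Proposition 3 in place of part (a), we obtain Theorem 1 without Assumption 3, with
$$\Delta_2=O\left(\sqrt{\frac{(\mathcal D+\tilde{\mathcal D})(\mathcal K+\tilde{\mathcal K})\log(\mathcal K+\tilde{\mathcal K})\log T}{T}}\right).$$
When the two depths are comparable, as they are for the networks in Proposition 6 of LWF, this gives the rate in their Proposition 5.

## 4 Counterexamples to the original statement

In this section $S=1$ and $f(x)=(x-1)^2$, so that (2) holds and $f^*(r)=r+r^2/4$ for $r\ge-2$. All the chains are stationary and have transition densities, so Assumption 1 holds with $\alpha=1$. The pseudo dimensions, the uniform bounds and $M$ are bounded by absolute constants. Hence
$$\Delta_1+\Delta_2=O\big(\sqrt{\log T/T}\big).$$
We write $\Phi$ for the standard normal distribution function.

### 4.1 Failure without mixing

**Example 2.** Let $\{V_t\}_{t\in\mathbb Z}$ be a stationary Markov chain in $[-1,1]$, to be specified below. It will have a bounded continuous generator and satisfy $c_0:=\mathbb EV_0^+/2>0$.

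Fix $\theta\in\{-1,1\}$. Given $V$, draw the variables $Y_{t+1}\in[0,1]$ independently with densities
$$r_\theta(V_t,y)=1+\theta V_t^+(y-\tfrac12).$$
Then $X_t=(V_t,Y_t)$ is a stationary Markov chain. The quantile transform gives it a bounded continuous generator $g_\theta$. Take
$$\mathcal G=\{g_1,g_{-1}\},\qquad\mathcal H=\{0,h_1,h_{-1}\},\qquad h_\theta\big((v,y),(v',y')\big)=2\left(\frac{r_\theta(v,y')}{r_{-\theta}(v,y')}-1\right),$$
with $v$ clipped to $[-1,1]$ and $y'$ to $[0,1]$. Assumption 3 holds for large $T$.

Under either value of $\theta$, the class $\mathcal G$ contains the true generator. The class $\mathcal H$ contains the optimal discriminator of each generator, namely $f'$ of the density ratio. Thus $\Delta_3=\Delta_4=0$. The wrong generator has $\mathrm{Err}=c_0$.

On the event $E_T=\{V_{-1}\le0,\dots,V_T\le0\}$, the data have the same law for both values of $\theta$. Therefore
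$$\mathbb P_1(\hat g=g_{-1})+\mathbb P_{-1}(\hat g=g_1)\ge\mathbb P(E_T),$$
however ties in (3) are broken. It follows that for one fixed $\theta$ and infinitely many $T$,
$$\mathbb E\,\mathrm{Err}(\hat g)^2\ge c_0^2\,\mathbb P(E_T)/2.$$
Each of the following choices of $V$ now contradicts (5).

(a) *The error need not tend to zero.* Toss one fair coin. According to the result, let the $V_t$ be i.i.d. uniform on $[-1,-\frac12]$ or on $[\frac12,1]$. A generator is $c(v)(1+\Phi(\eta))/2$, where $c(v)$ is $2v$ clipped to $[-1,1]$. Here $\mathbb P(E_T)=1/2$.

(b) *Ergodicity does not restore the bound.* Let $\pi$ be a positive continuous density on $\mathbb R$ that gives mass at least $1/\log t$ to $(-\infty,-t]$ for large $t$. From a state $\omega$, draw $\tilde\omega$ uniformly within distance $\frac12$ of $\omega$. Then draw the new state from $\pi$ conditioned on $[\tilde\omega-\frac12,\tilde\omega+\frac12]$.

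This Gibbs sampler is irreducible, preserves $\pi$ and moves at most $1$ per step. Put $V_t=\tanh\omega_t$ for its stationary version. The quantile transform gives a generator that is continuous for $|v|<1$. Since the steps are bounded, it extends continuously with value $\operatorname{sign}(v)$ for $|v|\ge1$. For large $T$,
$$\mathbb P(E_T)\ge\mathbb P(\omega_{-1}\le-T-1)\ge1/\log(T+1).$$

**Remark 2.** The step of LWF that fails here is their Proposition 4, which bounds the expected uniform deviation by a Rademacher average. For the pair $(g_{-\theta},h_{-\theta})$, we have $\hat{\mathcal L}=0$ on $E_T$, while $\mathcal L_T$ is a positive constant. The expected deviation is therefore at least a constant times $\mathbb P(E_T)$. The Rademacher average of this finite class is $O(T^{-1/2})$. LWF take the inequality from Theorem 8 of McDonald and Shalizi (2017), which is stated for stationary ergodic sequences. Case (b) contradicts that statement as well.

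### 4.2 Failure without control of the composed class

**Example 3.** Let the $X_t$ be i.i.d. uniform on $[0,1]$, so that Assumption 2 holds. Let $T\ge5$ and $\varepsilon=1/T$. As in Section 3.3 of LWF, the classes depend on $T$. The class $\mathcal G$ consists of
$$g^*(\eta,x)=\Phi(\eta)\qquad\text{and}\qquad g_\theta(\eta,x)=\Phi(\eta)/2+\theta x,\quad 0\le\theta\le\varepsilon,$$
with $x$ clipped to $[0,1]$. It lies in a two-dimensional vector space, so $\mathrm{Pdim}_{\mathcal G}\le2$. The generator $g^*$ is exact, so $\Delta_4=0$. Given $x$, the output of $g_\theta$ is uniform on a subinterval of $[0,1]$ of length $1/2$. Hence $\mathrm{Err}(g_\theta)=\mathbb L_T(g_\theta)=1$.

For an even integer $n$ chosen below, let $\mathcal H=\{h\}$, where $h(x,y)=h(y)$ is defined as follows:

- $h(y)=-2$ if $y\notin[0,\frac12]$ or $\operatorname{dist}(ny,\mathbb Z)\le\varepsilon$;
- $h(y)=2$ if $y\in[0,\frac12]$ and $\operatorname{dist}(ny,\mathbb Z)\ge2\varepsilon$;
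- $h$ interpolates linearly on the remaining intervals.

We have $h(g_\theta(\eta_T,X_T))=2$ with probability at least $1-6\varepsilon$, and $\mathbb Ef^*(h(X_{T+1}))\le(3-1)/2=1$. Hence $\Gamma(g_\theta)\le24\varepsilon$. Also $\Gamma(g^*)=\mathbb Eh(X_{T+1})^2/4\le1$.

Almost surely, $X_0,\dots,X_{T-1}$ are rationally independent. By Kronecker's theorem, the half-line $\{s(X_0,\dots,X_{T-1}):s\ge0\}$ is then dense in $(\mathbb R/\mathbb Z)^T$. Choose $n$ so large that the segment $0\le s\le n\varepsilon$ is $\varepsilon$-dense with probability at least $1-\varepsilon$.

On that event, some $\theta=s/n$ gives $h(g_\theta(\eta_t,X_t))=-2$ for all $t<T$. The generator $g^*$ can then solve (3) only if $h(\Phi(\eta_t))=-2$ for all $t<T$, which has probability $(\frac12+\varepsilon)^T$. Thus $\mathbb P(\hat g=g^*)=O(1/T)$, and so $\Delta_3=O(1/T)$.

The left side of (5) therefore tends to $1$, while the right side tends to $0$. The step of LWF that fails here is in the proof of their Theorem 4, where the covering number of the loss class is bounded by the product of those of $\mathcal G$ and $\mathcal H$.

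## Appendix A. Proofs

We prove Propositions 1–3, then Theorem 1, and finally one auxiliary lemma. Two classical facts are quoted.

**Berbee's coupling** (Berbee, 1979; in this form, Barrera and Gobet, 2021, Lemma 2.10). Let $W_1,\dots,W_n$ take values in Polish spaces. Suppose that for each $j$, the joint law of $(W_1,\dots,W_{j-1})$ and $W_j$ is within $L_1$ distance $2\beta$ of the product of their laws. Then, on an enlarged probability space, there are independent $W_1^*,\dots,W_n^*$ with $W_j^*\overset d=W_j$ and $\mathbb P(W_j^*\ne W_j)\le\beta$.

**Sauer's lemma** (Sauer, 1972). If $\mathrm{Pdim}_{\mathcal F}\le d$, then any $n$ fixed comparisons "$F(x_i)>r_i$" have at most $(n+1)^d$ patterns of outcomes as $F$ ranges over $\mathcal F$.

### A.1 Proof of Proposition 1

Let $Q(x,\cdot)$ be the law of $g(\eta_0,x)$, and put $e(x)=\|Q(x,\cdot)-P(x,\cdot)\|_{L_1}$. Let $\mu$ and $\nu$ be the laws of $(X_T,X_{T+1})$ and $(X_T,g(\eta_T,X_T))$. Define $\tau\in[0,1]$ by
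$$2\tau=\|\mu-\nu\|_{L_1}=\int e\,dp_T.$$

We first telescope, as LWF do in their Proposition 2. In the law of $(X_T,\dots,X_{T+S})$, replace $P$ by $Q$ one step at a time, starting from the last step. Replacing the step out of time $T+s$ changes the law by $\int e\,dp_{T+s}$ in $L_1$. Since $|e-1|\le1$, this is at most $2\tau+\|p_{T+s}-p_T\|_{L_1}$. Hence
$$\mathrm{Err}(g)\le2S(\tau+AT^{-\alpha}). \tag{6}$$

Next we bound $\tau$ with a two-valued discriminator. Choose a set $E$ with $\mu(E)-\nu(E)=\tau$. Put $c=f'(1)$, $\lambda=a\tau/2$ and $h=c-\lambda\mathbf 1_E$.

Since $f''\ge a$ on $[1/2,1]$, there is $y\in[1-\lambda/a,1]$ with $f'(y)=c-\lambda$. Using $f(y)\ge c(y-1)$, we get
$$f^*(c-\lambda)=(c-\lambda)y-f(y)\le c-\lambda y\le c-\lambda+\lambda^2/a.$$
Also $f^*(c)=c$. Therefore
$$\mathcal L_T(g,h)\ge\big(c-\lambda\nu(E)\big)-\big(c-\lambda\mu(E)+\lambda^2/a\big)=a\tau^2/4.$$
Squaring (6) and inserting this bound on $\tau^2$ proves the claim. ∎

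### A.2 Proof of Proposition 2

Split $\{0,\dots,T-1\}$ into consecutive intervals $I_j$ of length $\ell$, the last possibly shorter. Let $W_j=(Z_t)_{t\in I_j}$. To each $(g,h)\in\mathcal G\times\mathcal H$ and each sign, associate the function
$$u(W_j)=\pm\frac1{2M\ell}\sum_{t\in I_j}\big(\varphi_{g,h}(Z_t)-\mathcal L_T(g,h)\big).$$
Then $|u(W_j)|\le|I_j|/\ell\le1$ and
$$R_T=\frac{2M\ell}{T}\sup_u\sum_ju(W_j).$$

By the Markov property, for $k\ge1$,
$$\text{the joint law of }(Z_s)_{s<t}\text{ and }(Z_s)_{s\ge t+k}\text{ is within }2\beta(k)\text{ of the product law.} \tag{7}$$
Indeed, given the first family, $X_{t+k}$ has law $P^k(X_t,\cdot)$, and the second family is generated from $X_{t+k}$ by a fixed kernel.

*Moments.* The laws of $Z_t$ and $Z_T$ are at distance $\|p_t-p_T\|_{L_1}$. Hence
$$\sum_j|\mathbb Eu(W_j)|\le\frac{T\delta_T}{2\ell}.$$
The covariance of $\varphi_{g,h}(Z_t)$ and $\varphi_{g,h}(Z_{t+k})$ is at most $M^2$ for $k=0,1$. By (7), it is at most $2M^2\beta(k-1)$ for $k\ge2$. Thus
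$$\operatorname{Var}u(W_j)\le\frac{|I_j|}{4\ell^2}\Big(3+4\sum_{k=1}^\ell\beta(k)\Big)\le\frac{|I_j|\Lambda_\ell}{\ell^2}.$$
Since $(\mathbb Eu)^2\le|\mathbb Eu|$, it follows that for any set $J$ of blocks,
$$\sum_{j\in J}\mathbb E\big[u(W_j)+2u(W_j)^2\big]\le\sum_{j\in J}\sum_{t\in I_j}\left(\frac{3\|p_t-p_T\|_{L_1}}{2\ell}+\frac{2\Lambda_\ell}{\ell^2}\right). \tag{8}$$

*Coupling.* By (7) and Berbee's coupling, the even blocks can be replaced by independent blocks with the same laws, each changed with probability at most $\beta(\ell)$. The same holds separately for the odd blocks. Together, these replacements change the expected suprema of the even and odd sums by at most
$$\sum_j\frac{2|I_j|}{\ell}\beta(\ell)=\frac{2T\beta(\ell)}{\ell}.$$

*Independent blocks.* Two copies of the blocks contain at most $2T$ points. On those blocks, $u$ is determined to within $1/T$ by three choices:

- its sign;
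- one of $N_T$ net vectors for $\varphi_{g,h}$;
- one of $T$ numbers approximating $\mathcal L_T(g,h)\in[-M,M]$ to within $M/T$.

There are at most $T$ blocks, so Lemma 1 below applies to each parity with $\log N=d_T$. Adding the two bounds and using (8),
$$\mathbb E\sup_u\sum_ju(W_j)\le\frac{2T\beta(\ell)}\ell+\frac{3T\delta_T}{2\ell}+\frac{2T\Lambda_\ell}{\ell^2}+8d_T+12.$$
Multiply by $2M\ell/T$, and use $\beta(\ell)\le\Lambda_\ell/\ell$ and $d_T\ge1$. ∎

### A.3 Proof of Proposition 3

Let $K$ be the smallest closed interval containing all values of the functions in $\mathcal H$. The function $f^*$ is convex and lower semicontinuous, and $f^*(r)\ge r$. By (4), it is therefore continuous on $K$, bounded there by $M/2$ in absolute value, and has at most two monotone pieces. So $O(T)$ thresholds cut $K$ into cells on each of which both $r$ and $f^*(r)$ vary by at most $M/(4T)$.

Fix $2T$ points $(x_i,y_i,\eta_i)$.

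(a) Cut $[-B_{\mathcal G},B_{\mathcal G}]$ into $O(B_{\mathcal G}T^{\kappa+1})$ intervals of length at most $1/(4T^{\kappa+1})$. Group the generators according to the intervals that contain the coordinates of all the $g(\eta_i,x_i)$. By Sauer's lemma, there are at most $(CpB_{\mathcal G}T^{\kappa+2})^{\mathrm{Pdim}_{\mathcal G}}$ groups.

For each group, choose a member $g'$. Then group the discriminators according to the cells that contain all the $h(x_i,g'(\eta_i,x_i))$ and $h(x_i,y_i)$. This gives at most $(CT^2)^{\mathrm{Pdim}_{\mathcal H}}$ subgroups.

Take two pairs $(g,h)$ and $(\tilde g,\tilde h)$ in the same group and subgroup. By Assumption 3, replacing $g$ and $\tilde g$ by $g'$ changes each loss by at most $M/(4T)$ at every point. After this replacement, the two losses differ by at most $2M/(4T)$. Hence one pair from each subgroup gives an $(M/T)$-net. Taking logarithms proves (a).

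(b) Group the pairs $(g,h)$ directly by the cells that contain all the $h(x_i,g(\eta_i,x_i))$ and $h(x_i,y_i)$. Sauer's lemma gives $N_T\le(CT^2)^{\mathrm{Pdim}_{\mathcal C}+\mathrm{Pdim}_{\mathcal H}}$. ∎

### A.4 Proof of Theorem 1

For every $g\in\mathcal G$, the definition of $\hat g$ gives
$$\sup_{h\in\mathcal H}\mathcal L_T(\hat g,h)\le\sup_{h\in\mathcal H}\hat{\mathcal L}(g,h)+R_T\le\mathbb L_T(g)+2R_T.$$
By Proposition 1,
$$\mathbb E\,\mathrm{Err}(\hat g)^2\le8S^2A^2T^{-2\alpha}+\frac{32S^2}{a}\Big(\mathbb E\,\Gamma(\hat g)+\inf_{g\in\mathcal G}\mathbb L_T(g)+2\,\mathbb ER_T\Big).$$

If $d_T\le T$, Proposition 2 with $\ell=\lceil\sqrt{T/d_T}\rceil$ gives
$$\mathbb ER_T\le M\Big(3\delta_T+(8\Lambda_\infty+80)\sqrt{d_T/T}\Big).$$
If $d_T>T$, this bound holds because $R_T\le2M$.

For $1\le t\le T$, Assumption 1 gives $\|p_t-p_T\|_{L_1}\le2At^{-\alpha/(\alpha+1)}$. Averaging over $t$, with the term $t=0$ bounded by $2$, yields $\delta_T=O(T^{-\alpha/(\alpha+1)})$. Proposition 3(a) bounds $\sqrt{d_T/T}$ by $\Delta_2$. This proves (5).

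The pairwise bound follows because taking marginals does not increase the $L_1$ distance. ∎

### A.5 An additional lemma

The following is a variant of offset symmetrization (Liang et al., 2015). The quadratic term is placed on the independent copy alone, which avoids a contraction step.

**Lemma 1.** *Let $W_1,\dots,W_n$ be independent, and let $(W_j')$ be an independent copy of $(W_j)$. Let $\mathcal U$ be a class of functions with values in $[-1,1]$. Suppose that for every realization, the vectors $(u(W_j),u(W_j'))_{j\le n}$, $u\in\mathcal U$, have a sup-norm $(1/n)$-net of size at most $N$. Then*
$$\mathbb E\sup_u\sum_ju(W_j)\le\sup_u\sum_j\mathbb E\big[u(W_j)+2u(W_j)^2\big]+4\log N+6.$$

*Proof.* For $x,y\in[-1,1]$, put $\psi(x,y)=x-y-2y^2$ and $\xi=x+x^2-y-y^2$. Then
$$\psi(x,y)=\xi-(x^2+y^2),\qquad\psi(y,x)=-\xi-(x^2+y^2),\qquad\xi^2\le8(x^2+y^2).$$
Since $\cosh z\le e^{z^2/2}$,
$$\tfrac12\big(e^{\psi(x,y)/4}+e^{\psi(y,x)/4}\big)=e^{-(x^2+y^2)/4}\cosh(\xi/4)\le1. \tag{9}$$

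Moving the expectation over $W'$ outside the supremum gives
$$\mathbb E\sup_u\sum_ju(W_j)-\sup_u\sum_j\mathbb E\big[u(W_j)+2u(W_j)^2\big]\le\mathbb E\sup_u\sum_j\psi\big(u(W_j),u(W_j')\big).$$
The right side is unchanged if each pair $(W_j,W_j')$ is swapped according to an independent fair coin.

Condition on $(W,W')$ and replace $\mathcal U$ by its net, clipped to $[-1,1]$. This costs at most $6$, because $|\partial_x\psi|+|\partial_y\psi|\le6$. Let $\Sigma_v$ be the randomly swapped sum for the net vector $v$. By (9) and the independence of the coins, $\mathbb Ee^{\Sigma_v/4}\le1$. Jensen's inequality then gives
$$\mathbb E\max_v\Sigma_v\le4\log\sum_v\mathbb Ee^{\Sigma_v/4}\le4\log N.\qquad∎$$
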